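# Near-Optimal Quantum Speedups for Smooth Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies convex-concave minimax problems in $d$ variables whose objective is an expectation, when only sampled function values are available. We assume a compact convex domain, smooth samples that can be evaluated at several points, and gradient noise that is Lipschitz in mean square. With the problem constants fixed, we give a quantum algorithm that finds an $\epsilon$-saddle point with $\tilde{\mathcal O}(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ queries, and we prove that this is optimal up to logarithmic factors. Combining existing quantum tools gives $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-3/2})$, and classical algorithms need $\Omega(\epsilon^{-2})$ queries even with derivatives of every order. The main ingredient is an iteration for monotone operators whose path has polylogarithmic length, even under adversarial errors nearly as large as the target accuracy. We also treat strongly-convex-strongly-concave problems and finite sums. When the Hessian is Lipschitz, a Hessian-aware variant removes the polynomial dependence on the smoothness constant of the mean.

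## 1 Introduction

We study the stochastic minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_\xi[f_\xi(x,y)],\tag{1}$$

where $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ are compact convex sets and $f$ is convex-concave. Write $d=m+n$ and $z=(x,y)$. Minimax problems usually reach machine learning in this form, with $\xi$ a data point. Examples are AUC maximization [32] and policy evaluation [18].

The classical complexity of (1) is well understood. Stochastic mirror-prox finds an $\epsilon$-saddle point with $\mathcal O(\epsilon^{-2})$ sampled gradients [24], and $\mathcal O(d\epsilon^{-2})$ sampled function values also suffice [8]. Recursive regularization makes the gradient small at nearly the same sample cost [4, 13]; see [2] for constraints. Higher derivatives accelerate noiseless problems [34], but they cannot remove the statistical barrier $\Omega(\epsilon^{-2})$.

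Liu, Wan, Zhang, Sun and Lui [25] asked whether general convex-concave problems admit a quantum speedup. Under a Lipschitz Hessian, their method HAQZO$^+$ uses $\tilde{\mathcal O}(d+d^{2/3}\epsilon^{-2/3})$ quantum evaluations of $f$. For problem (1), each such evaluation is itself a high-precision mean estimation or a full pass over the data. Moreover, their quantum subroutines only supply derivatives, so a classical computer with a gradient oracle can run the same method. For noiseless strongly convex quadratics, recent lower bounds show that quantum queries essentially cannot beat classical gradient methods [6, 14].

Sampling noise leaves more room. A quantum computer estimates the mean of a $d$-dimensional random vector to accuracy $\epsilon$ with $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-1})$ samples [16]. For Lipschitz stochastic convex *minimization*, this has led to the bounds $\tilde{\mathcal O}(d^{5/8}\epsilon^{-3/2})$ [31] and $\tilde{\mathcal O}(d\epsilon^{-1})$ [28]. There is related work on finite-sum minimization [35] and on matrix games with entry queries [29]. For general smooth instances of (1), one can run mirror-prox for $\epsilon^{-1}$ steps with the unbiased estimator of [31] at variance $\epsilon$. This costs $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-3/2})$ queries, which raises our first question:

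*Can a quantum algorithm solve a whole stochastic minimax problem at the price of estimating one gradient?*

The cost of quantum mean estimation is linear in the standard deviation. Consequently, the gradient can be tracked along a path at a cost proportional to the path's length. The obstacle is that minimax dynamics rotate. Estimation errors can resonate with the rotation and lengthen the path by a polynomial factor (Remark 4.2). This leads to a second question:

*Is there a method for monotone operators whose path stays short under errors nearly as large as the target accuracy?*

We answer both questions positively, under the assumptions of Section 2. Our contributions are the following.

- We introduce *dyadic-lag averaging*, which takes a gradient descent-ascent step from a weighted average of the iterates $1,2,4,\dots$ steps in the past. Its path length is within a polylogarithmic factor of the domain's diameter, even under adversarial errors (Lemma 4.1).
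- The resulting quantum method, QDLA, uses $\tilde{\mathcal O}(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ function value queries (Theorem 4.4). We prove a matching lower bound (Theorem 5.1). For $d\ll\epsilon^{-2}$, this is a provable speedup over classical methods of every order.
- Under a Lipschitz Hessian, the variant QDLA-H has no polynomial dependence on the smoothness constant of $f$. It costs $\tilde{\mathcal O}(d+d^{1/2}\epsilon^{-1/2}+\epsilon^{-2/3})$ queries plus the statistical term $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-1})$ (Theorem 4.6).
- For $\mu$-strongly-convex-strongly-concave problems, we obtain the optimal statistical term with no condition-number factor (Theorem 4.7). For sums of $N$ functions, we obtain $\tilde{\mathcal O}(N+\sqrt{\min\{N,d\}}\,\epsilon^{-1})$ (Theorem 4.8).

**Table 1:** Queries needed for an $\epsilon$-saddle point of (1), with problem constants fixed. The first three rows do not need mean-square Lipschitz noise.

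| Method | Oracle | Query complexity | Reference |
|---|---|---|---|
| Zeroth-order mirror descent | classical values | $\mathcal O(d\epsilon^{-2})$ | [8] |
| Mirror-prox | classical gradients | $\mathcal O(\epsilon^{-2})$ | [24] |
| Mirror-prox with quantum means | quantum gradients | $\tilde{\mathcal O}(\sqrt d\,\epsilon^{-3/2})$ | [24] with [31] |
| **QDLA** | quantum values | $\tilde{\mathcal O}(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ | Theorem 4.4 |
| **Lower bound** | quantum, any order | $\Omega(\min\{\sqrt d\,\epsilon^{-1},\epsilon^{-2}\})$ | Theorem 5.1 |

**Table 2:** Component queries when $f$ is an average of $N$ smooth functions.

| Method | Oracle | Query complexity | Reference |
|---|---|---|---|
| HAQZO$^+$ with full passes | quantum values | $\tilde{\mathcal O}(Nd+Nd^{2/3}\epsilon^{-2/3})$ | [25] |
| Variance-reduced extragradient | classical gradients | $\mathcal O(N+\sqrt N\,\epsilon^{-1})$ | [3] |
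| **QDLA** | quantum values | $\tilde{\mathcal O}(N+\sqrt{\min\{N,d\}}\,\epsilon^{-1})$ | Theorem 4.8 |

**Related techniques.** Our gradient tracker combines recursive variance reduction [20] with binary-tree aggregation [19], as in private optimization [5]. Cai et al. [9] used recursive variance reduction for monotone inclusions. Our iteration is a Mann-type averaging scheme [26] whose tail acts as a Halpern anchor [21]. It is also a discrete relative of monotone Volterra equations [15]. Its analysis borrows the idea of testing monotonicity against time shifts [33] and Marchaud's inequality between first and second differences [27]. Reusing Hessians follows [12, 17, 25], and refreshing them after a fixed displacement follows [1]. To our knowledge, the robust path-length bound is new.

## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $J=\mathrm{diag}(I_m,-I_n)$. Define $F_\xi=J\nabla f_\xi$, $F=J\nabla f$, and the noise $E_\xi=F_\xi-F$. Put $\sigma(z)=(\mathbb E\|E_\xi(z)\|^2)^{1/2}$. The set $\mathcal Z$, a starting point $z^{(0)}\in\mathcal Z$, and all constants below are known. The sample space is finite, of arbitrary size.

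**Assumption 2.1.** The set $\mathcal Z$ has diameter at most $D$. On $\mathcal Z$, the function $f$ is convex-concave and $F$ is $L_1$-Lipschitz.

**Assumption 2.2.** We have $\sigma(z^{(0)})\le\sigma_1$, and for all $z,z'\in\mathcal Z$,
$$\mathbb E\|E_\xi(z)-E_\xi(z')\|^2\le\sigma_2^2\|z-z'\|^2.\tag{2}$$

**Assumption 2.3.** Each $f_\xi:\mathbb R^d\to\mathbb R$ is $L_0$-Lipschitz and has an $\bar L$-Lipschitz gradient.

The samples need not be convex-concave. The constants $L_0$ and $\bar L$ affect only logarithms and the required oracle precision. Assumption 2.3 already implies Assumption 2.2 with $\sigma_1=L_0$ and $\sigma_2=\bar L$, but the true noise constants may be much smaller. By (2),
$$\sigma(z)\le\sigma(z')+\sigma_2\|z-z'\|.$$

**Definition 2.4.** A point $\hat z\in\mathcal Z$ is an *$\epsilon$-saddle point* if
$$\mathrm{Gap}(\hat z)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon.$$
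For a closed convex set $\mathcal W\subseteq\mathcal Z$ with normal cone $\mathcal N_{\mathcal W}$, the *residual* at $z\in\mathcal W$ is
$$\mathrm{res}_{\mathcal W}(z)=\min_{v\in\mathcal N_{\mathcal W}(z)}\|F(z)+v\|.$$

The operator $F+\mathcal N_{\mathcal W}$ is monotone [30]. Our algorithms make the residual small, which controls both usual error measures.

**Proposition 2.5.** We have $\mathrm{Gap}(z)\le D\,\mathrm{res}_{\mathcal Z}(z)$. If $f$ is $\mu$-strongly-convex-strongly-concave and its saddle point $z^*$ lies in $\mathcal W$, then $\|z-z^*\|\le\mathrm{res}_{\mathcal W}(z)/\mu$ for all $z\in\mathcal W$.

**Definition 2.6 (Quantum Stochastic Evaluation Oracle).** A query is one use of either of the following unitaries, or of its inverse:
$$|0\rangle\mapsto\sum_\xi\sqrt{\Pr(\xi)}\,|\xi\rangle,\qquad |\xi\rangle|z\rangle|v\rangle\mapsto|\xi\rangle|z\rangle|v\oplus\tilde f_\xi(z)\rangle,$$
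where $|\tilde f_\xi-f_\xi|\le\epsilon_0$.

With a single sample, this is the oracle of [25]. Throughout, $\epsilon_0$ is inverse-polynomially small, as specified in Lemma 3.3. The notation $\tilde{\mathcal O}$ hides polylogarithms of $d$, $1/\epsilon$, the inverse failure probability, and the nonzero problem constants and their inverses. We write
$$\psi(s)=\min\{s^2,\sqrt d\,s\}.$$

## 3 Gradient Tracking and Hessian Estimation via Sampled Function Values

This section assembles our estimators from known quantum subroutines.

### 3.1 Quantum Gradient and Gradient-Difference Estimator

We use two published results.

**Lemma 3.1** ([23], [11, Lemma 2.2], [25, Lemma 3.2]). *Let $g$ be $L_0$-Lipschitz with an $\bar L$-Lipschitz gradient. Suppose its evaluation oracle has accuracy $\epsilon_0\le\tau^2/(1500^2d^2\bar L)$. Then $\mathcal O(\log(d/p))$ queries give an estimate of $\nabla g(z)$ with error at most $\tau$, with probability at least $1-p$.*

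**Lemma 3.2** ([16, Theorem 3.5], in the sampling model of [31]). *Suppose a unitary prepares $\sum_v\sqrt{\Pr(Y=v)}\,|v\rangle|\mathrm{garbage}(v)\rangle$, where $Y\in\mathbb R^d$ and $\mathbb E\|Y-\mathbb EY\|^2\le\varsigma^2$. For $0<\rho\le\varsigma$, one can estimate $\mathbb EY$ within $\rho$, with probability at least $1-p$, using the unitary and its inverse $\tilde{\mathcal O}(\psi(\varsigma/\rho))$ times.*

The branch $s^2$ of $\psi$ is ordinary sampling. Composing the two lemmas gives our basic estimator.

**Lemma 3.3.** *Let Assumption 2.3 hold. Let $Y$ be $F_\xi(z)$ or $F_\xi(z)-F_\xi(z')$, with a known bound $\mathbb E\|Y-\mathbb EY\|^2\le\varsigma^2$. Suppose $\epsilon_0\le\rho^2/(12000^2d^2\bar L)$. There is a procedure $\mathtt{Est}(Y,\rho)$ that estimates $\mathbb EY$ within $\rho$, with probability at least $1-p$, using $\tilde{\mathcal O}(1+\psi(\varsigma/\rho))$ queries. If $\xi$ is uniform on $N$ values, $\tilde{\mathcal O}(N)$ queries also suffice.*

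Each algorithm below makes a number of calls to $\mathtt{Est}$ that is bounded in advance. We choose $p$ so that all of them succeed with probability at least $1-\delta$.

### 3.2 Quantum Gradient Tracker and Quantum Hessian Estimator

Suppose points $z_0,\dots,z_{T-1}\in\mathcal Z$ arrive adaptively, where $T=2^K$. For $t\ge1$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared.

> **Algorithm 1** $\mathtt{Track}(\alpha,K)$
>
> 1. Set $\rho=\alpha/(K+1)$. On receiving $z_0$, return $g_0=\mathtt{Est}(F_\xi(z_0),\rho)$.
> 2. On receiving $z_t$, return $g_t=g_{\pi(t)}+\mathtt{Est}(F_\xi(z_t)-F_\xi(z_{\pi(t)}),\rho)$.

**Lemma 3.4.** *Let (2) and Assumption 2.3 hold, and let $\sigma(z_0)\le\sigma$. If all calls succeed, then $\|g_t-F(z_t)\|\le\alpha$ for every $t$. If $\sum_t\|z_t-z_{t-1}\|\le\ell$, the number of queries is $\tilde{\mathcal O}(T+\psi((\sigma+\sigma_2\ell)/\alpha))$.*

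Only the Hessian-aware results need the next assumption.

**Assumption 3.5.** On the set of points within distance $D$ of $\mathcal Z$, inequality (2) holds and $\nabla^2f$ is $L_2$-Lipschitz, where $L_2>0$.

**Lemma 3.6.** *Let Assumptions 2.3 and 3.5 hold, and let $z\in\mathcal Z$ and $0<r\le D$. There is a procedure $\mathtt{Jac}(z,r)$ that makes $d$ calls to $\mathtt{Est}$ and $\tilde{\mathcal O}(d)$ queries. If the calls succeed, its output $H$ satisfies $\|H-\nabla F(z)\|\le\sqrt d\,\sigma_2+L_2r$.*

## 4 Quantum Speedups for Stochastic Minimax Optimization

Section 4.1 gives the short-path iteration and the main theorem. Section 4.2 adds lazy Hessians. Sections 4.3 and 4.4 treat strongly-convex-strongly-concave problems and finite sums.

### 4.1 Quantum Algorithm with Near-Optimal Dependency on $\epsilon^{-1}$ and $d$

The algorithm runs in epochs, each of which halves a bound $\gamma$ on the residual. An epoch works on a closed convex set $\mathcal W\subseteq\mathcal Z$ of diameter at most $R$. Set $z_t=z_0$ for $t\le0$, and define
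$$c_t=\sum_{j\ge0}2^{-j-1}z_{t-2^j}.\tag{3}$$
All terms with $2^j\ge t$ involve $z_0$, so this is a finite computation.

Given $\Lambda\ge0$ and $M\ge1$, let $K$ be the least positive integer with $2^K\ge2^{12}K^6(M+\Lambda R/\gamma)$. Set
$$T=2^K,\qquad \eta=\frac{256K^4R}{\gamma T},\qquad \alpha=\frac{\gamma}{32K^3}.\tag{4}$$
Then $K\ge12$, $T=\tilde{\mathcal O}(M+\Lambda R/\gamma)$, and $\eta\Lambda\le1/(16K^2)$.

We consider any sequence in $\mathcal W$ for which there are $a_t\in F(z_t)+\mathcal N_{\mathcal W}(z_t)$ with
$$z_t-c_t+\eta a_t=e_t,\qquad \|e_t\|\le\eta\big(\Lambda\|z_t-z_{t-1}\|+\alpha\big).\tag{5}$$
The next lemma is our main technical result. It is deterministic, and the errors may be adversarial.

**Lemma 4.1 (Robust Short Path).** *Let $F$ be monotone on $\mathcal W$, and let $\mathrm{res}_{\mathcal W}(z_0)\le\gamma$. Suppose (5) holds for $1\le t\le T'$, where $T'\le T$.*

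*(a) The steps satisfy*
$$\Big(\sum_{t=1}^{T'}\|z_t-z_{t-1}\|^2\Big)^{1/2}\le\frac{64K^3R}{\sqrt T},\qquad\text{and hence}\qquad\sum_{t=1}^{T'}\|z_t-z_{t-1}\|\le64K^3R.$$

*(b) Suppose $T'=T$, and let $t\in\{1,\dots,T\}$ minimize*
$$u_t=\|z_t-c_t\|/\eta+\Lambda\|z_t-z_{t-1}\|.$$
*Then $\mathrm{res}_{\mathcal W}(z_t)\le\gamma/2$.*

**Remark 4.2.** The usual proximal point method, with $c_t=z_{t-1}$, has no such property. Identify $\mathbb R^2$ with $\mathbb C$ and take $f(x,y)=-\omega xy$, so that $F(z)=i\omega z$. Let $\theta=T^{-1/2}$ and $\eta\omega=\sin\theta$. The sequence $z_t=e^{-i\theta t}$ satisfies
$$\|z_t-z_{t-1}+\eta F(z_t)\|=1-\cos\theta\le\frac1{2T}.$$
Thus operator errors of order $1/(\eta T)$ sustain a path of length $\Theta(\sqrt T)$. Rule (3) places weight $1/(2k)$ at each dyadic lag $k$, which damps oscillations at all time scales.

> **Algorithm 2** $\mathtt{Epoch}(\mathcal W,R,z_0,\gamma,\sigma)$
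>
> 1. Choose the parameters (4) with $\Lambda=L_1$ and $M=1$. Start $\mathtt{Track}(\alpha,K)$.
> 2. For $t=1,\dots,T$:
>    - Obtain $g_{t-1}$ from the tracker and compute $c_t$ by (3).
>    - Set $z_t=\Pi_{\mathcal W}(c_t-\eta g_{t-1})$.
>    - Abort if $\sum_{s\le t}\|z_s-z_{s-1}\|>64K^3R$.
> 3. Return the $z_t$ that minimizes $u_t$.

The abort rule makes the query bound hold on every run. It never triggers when all estimates succeed.

**Lemma 4.3.** *Let Assumptions 2.1–2.3 hold, with $\mathrm{res}_{\mathcal W}(z_0)\le\gamma$ and $\sigma(z_0)\le\sigma$. If all calls succeed, Algorithm 2 returns a point of residual at most $\gamma/2$. It uses*
$$\tilde{\mathcal O}\big(1+L_1R/\gamma+\psi((\sigma+\sigma_2R)/\gamma)\big)$$
*queries.*

> **Algorithm 3** QDLA
>
> 1. Set $\gamma_s=2^{-s}L_0$ for $s\ge0$.
> 2. For $s=0,1,\dots$, while $\gamma_s>\epsilon/D$, set $z^{(s+1)}=\mathtt{Epoch}(\mathcal Z,D,z^{(s)},\gamma_s,\sigma_1+\sigma_2D)$.
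> 3. Return the last point.

**Theorem 4.4.** *Under Assumptions 2.1–2.3, let*
$$S=\frac{\sigma_1D+\sigma_2D^2}{\epsilon}.$$
*With probability at least $1-\delta$, QDLA returns a point of residual at most $\epsilon/D$, which is an $\epsilon$-saddle point. The number of queries is*
$$\tilde{\mathcal O}\Big(1+\frac{L_1D^2}{\epsilon}+\min\{S^2,\sqrt d\,S\}\Big).$$

### 4.2 Hessian-Aware Quantum Algorithm without Polynomial Dependency on $L_1$

A short path also needs few Hessian snapshots. By Lemma 3.6, each costs $\tilde{\mathcal O}(d)$ queries, and its noise level $\sqrt d\,\sigma_2$ is one that the statistical term can absorb.

> **Algorithm 4** $\mathtt{EpochH}(\mathcal W,R,z_0,\gamma,\sigma)$, for $R\le D$
>
> Run Algorithm 2 with the following changes.
>
> 1. Put $Q_\gamma=L_2R^2/\gamma$ and $r=R/\max\{1,\min\{\sqrt{Q_\gamma/d},\,Q_\gamma^{1/3}\}\}$.
> 2. Use $\Lambda=\sqrt d\,\sigma_2+3L_2r$ and $M=9R^2/r^2$.
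> 3. Before step $t$, if $t=1$ or $\|z_{t-1}-\bar z\|>r$, set $\bar z=z_{t-1}$ and $H=\mathtt{Jac}(\bar z,r)$.
> 4. Let $z_t$ be the unique solution of the following equation, and abort if there is no unique solution:
> $$z_t=\Pi_{\mathcal W}\big(c_t-\eta g_{t-1}-\eta H(z_t-z_{t-1})\big).\tag{6}$$

Solving (6) needs no queries. Let QDLA-H denote Algorithm 3 with $\mathtt{EpochH}$ in place of $\mathtt{Epoch}$.

**Lemma 4.5.** *Let the conditions of Lemma 4.3 and Assumption 3.5 hold. If all calls succeed, Algorithm 4 returns a point of residual at most $\gamma/2$. It uses*
$$\tilde{\mathcal O}\big(d+\sqrt{dQ_\gamma}+Q_\gamma^{2/3}+\sqrt d\,(\sigma+\sigma_2R)/\gamma\big)$$
*queries.*

**Theorem 4.6.** *Under Assumptions 2.1–2.3 and 3.5, let $Q=L_2D^3/\epsilon$. QDLA-H finds an $\epsilon$-saddle point with probability at least $1-\delta$, using*
$$\tilde{\mathcal O}\big(d+\sqrt{dQ}+Q^{2/3}+\sqrt d\,S\big)$$
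*queries.*

The first three terms improve on the bound $d+d^{2/3}Q^{2/3}$ of HAQZO$^+$. We do not claim a record for noiseless problems, where Lemma 3.1 can be combined with cutting planes [22]. The purpose of Theorem 4.6 is to retain the statistical term $\sqrt d\,S$ when $L_1$ is large.

### 4.3 Restarted Quantum Algorithm for Strongly-Convex-Strongly-Concave Problems

Suppose $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$ on $\mathcal Z$. Let $z^*$ be its saddle point, with a known bound $\sigma(z^*)\le\sigma_*$. Run Algorithm 3 while $\gamma_s>\mu\sqrt\epsilon$, and call epoch $s$ with
$$\mathcal W_s=\mathcal Z\cap\mathbb B\big(z^{(s)},2\gamma_s/\mu\big),\qquad R_s=\min\{D,4\gamma_s/\mu\},\qquad \sigma=\sigma_*+\sigma_2\gamma_s/\mu.$$

**Theorem 4.7.** *In this setting, under Assumptions 2.1–2.3, let*
$$S_\mu=\frac{\sigma_*}{\mu\sqrt\epsilon}+\frac{\sigma_2}{\mu}.$$
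*The restarted method returns $\hat z$ with $\|\hat z-z^*\|^2\le\epsilon$, with probability at least $1-\delta$. It uses $\tilde{\mathcal O}(1+L_1/\mu+\psi(S_\mu))$ queries. If Assumption 3.5 also holds, its Hessian-aware version uses $\tilde{\mathcal O}(d+\sqrt{dQ_\mu}+Q_\mu^{2/3}+\sqrt d\,S_\mu)$ queries, where $Q_\mu=L_2D/\mu$.*

### 4.4 Extension to Finite Sums

**Theorem 4.8.** *Let Assumptions 2.1–2.3 hold with $\xi$ uniform on $N$ values, and put $\Gamma=L_1+\sqrt{\min\{N,d\}}\,\sigma_2$. If each call to $\mathtt{Est}$ uses its cheaper implementation, QDLA uses $\tilde{\mathcal O}(N+\Gamma D^2/\epsilon)$ queries. In the setting of Theorem 4.7, its restarted version uses $\tilde{\mathcal O}(N+\Gamma/\mu)$ queries.*

## 5 Lower Bounds

The statistical terms above are necessary. The proof reduces from mean estimation, following the approach of [16, 31].

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for every total dimension $d\ge3$.*

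*(a) Suppose $S\ge C$ and $L_1D^2/\epsilon\ge C$. A quantum algorithm that finds an $\epsilon$-saddle point with probability at least $2/3$, on all instances satisfying Assumptions 2.1–2.3, needs $\Omega(\min\{S^2,\sqrt d\,S\})$ queries. A classical algorithm needs $\Omega(S^2)$ queries. The hard instances have $L_0=\mathcal O(\sigma_1+\sigma_2D)$ and $\bar L=\mathcal O(\sigma_1/D+\sigma_2)$.*

*(b) In the setting of Theorem 4.7, suppose $L_1\ge\mu$, $\sigma_*\ge C\mu\sqrt\epsilon$ and $D\ge C\sqrt\epsilon$. A quantum algorithm with success probability at least $2/3$ needs $\Omega(\psi(\sigma_*/(\mu\sqrt\epsilon)))$ queries.*

*Both parts hold with sampled derivatives of every order, and for instances that satisfy Assumption 3.5 with any $L_2>0$.*

Thus Theorem 4.4 is optimal up to logarithms whenever $S\ge C$ and $C\le L_1D^2/\epsilon=\mathcal O(\psi(S))$.

## 6 Conclusion

For smooth convex-concave problems with mean-square Lipschitz noise, the quantum query complexity is $\tilde\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$ when the problem constants are fixed. The upper bound follows from a deterministic fact: averaging over dyadic lags keeps the path short under adversarial errors.

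Our proof needs the mean-square condition (2), and it does not cover nonsmooth samples. We have not shown that the finite-sum bounds or the lower-order terms are optimal, and we have not optimized the logarithmic factors.

## References

[1] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. *NeurIPS*, 2025.

[2] A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.

[3] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[4] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[5] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[6] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

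[7] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[8] A. Beznosikov, A. Sadiev, A. Gasnikov. Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. *MOTOR*, 2020.

[9] X. Cai, C. Song, C. Guzmán, J. Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. *NeurIPS*, 2022.

[10] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.*, 1995.

[11] S. Chakrabarti, A. M. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum*, 2020.

[12] L. Chen, C. Liu, J. Zhang. Second-order min-max optimization with lazy Hessians. *ICLR*, 2025.

[13] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

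[14] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

[15] Ph. Clément, J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.*, 1981.

[16] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[17] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[18] S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. *ICML*, 2017.

[19] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[20] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

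[21] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

[22] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

[23] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

[24] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

[25] C. Liu, Z. Wan, J. Zhang, X. Sun, J. C. S. Lui. Quantum speedups for minimax optimization and beyond. *NeurIPS*, 2025.

[26] W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.*, 1953.

[27] A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.*, 1927.

[28] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

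[29] Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580, 2026.

[30] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 1970.

[31] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

[32] Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. *NIPS*, 2016.

[33] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[34] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

[35] Y. Zhang, C. Zhang, C. Fang, L. Wang, T. Li. Quantum algorithms and lower bounds for finite-sum optimization. arXiv:2406.03006, 2024.

## A Auxiliary Lemmas

**Proof of Proposition 2.5.** Let $z,z'\in\mathcal W$ and $v\in\mathcal N_{\mathcal W}(z)$, so that $\langle v,z-z'\rangle\ge0$. Convexity and concavity give
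$$f(x,y')-f(x',y)\le\langle F(z),z-z'\rangle\le\langle F(z)+v,z-z'\rangle.$$
Taking $\mathcal W=\mathcal Z$ proves the first claim. For the second, strong monotonicity and $\langle F(z^*),z-z^*\rangle\ge0$ give
$$\mu\|z-z^*\|^2\le\langle F(z),z-z^*\rangle\le\|F(z)+v\|\,\|z-z^*\|.\qquad\square$$

**Lemma A.1.** *For $s_i,s\ge0$ and $c\ge1$, we have $\sum_i\psi(s_i)\le\psi(\sum_is_i)$, $\psi(cs)\le c^2\psi(s)$, and $\min\{N,\psi(s)\}\le\sqrt{\min\{N,d\}}\,s$.*

*Proof.* The first claim holds because $\psi(s)/s=\min\{s,\sqrt d\}$ is nondecreasing. The second is immediate. The third follows from $\min\{N,s^2\}\le\sqrt N\,s$. $\square$

The next lemma is a version of [16, Theorems 3.7 and 3.8] with an explicit promise that the mean is small. Our reduction needs this promise, so we include a proof.

**Lemma A.2.** *Let $k_0\ge1$ be an integer and $s\ge8$. There are integers $k\le k_0$ and $q$ with the following property. For $b\in\{\pm1\}^{k\times q}$, put $X_{(i,j)}=b_{ij}\mathbf e_i\in\mathbb R^k$, and let $\bar X$ be its mean over uniform $(i,j)$. Suppose a quantum algorithm estimates $\bar X$ within $1/(4s)$, with probability at least $2/3$, whenever $\|\bar X\|\le600/s$. Then it makes $\Omega(\min\{s^2,\sqrt{k_0}\,s\})$ queries to $b$.*

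*Proof.* Let $k=\min\{k_0,\lfloor s^2/64\rfloor\}$. Let $l$ be the largest odd integer at most $s/(8\sqrt k)$, and let $q=8l$. Then $s/3\le\sqrt k\,q\le s$.

*The input distribution.* With $\mathsf T_l$ the Chebyshev polynomial, define
$$\Phi(u)=\Big(\frac{\mathsf T_l(u/q)}{lu/q}\Big)^4.$$
Since $l$ is odd, $\Phi$ is a nonnegative polynomial of degree less than $q/2$, and $\Phi(0)=1$. Also $\Phi(u)\le(8/u)^4$ for $0<|u|\le q$.

Draw the rows of $b$ independently, giving each possible row a probability proportional to $\Phi$ of its sum. The central binomial coefficient is the largest, so a row has sum $u$ with probability at most $\Phi(u)$. Row sums are even, and therefore
$$\mathbb Eu^2\le2\sum_{j\ge1}\frac{8^4}{(2j)^2}<3400.$$
Let $U=kq\bar X$ be the vector of row sums. By Markov's inequality, $\|U\|\le200\sqrt k$ with probability above $0.9$. In that case $\|\bar X\|\le600/s$.

*From the mean to parities.* With probability above $0.6$, the algorithm thus estimates $U$ within $kq/(4s)\le\sqrt k/4$. At most $k/16$ coordinates then have error at least $1$. Rounding to even integers recovers the other row sums. It therefore recovers the parities $\chi_i=\prod_jb_{ij}$ in all but $k/16$ rows.

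*The polynomial bound.* Suppose the algorithm makes $\tau\le kq/64$ queries. The probability $p_w(b)$ that it outputs the parity guess $w$ is a polynomial of degree at most $2\tau$ [7].

If $\phi$ is a monomial of degree at most $q/2$ in row $i$, then $\mathbb E[\phi\chi_i]=0$, because $\Phi\phi$ has degree less than $q$. In particular, $\chi$ is uniform, and $\mathbb E[\phi\mid\chi_i]$ is constant. The rows are independent, so $\bar p_w(\chi)=\mathbb E[p_w(b)\mid\chi]$ has degree at most $4\tau/q\le k/16$.

Since $\bar p_w\ge0$, each of its Fourier coefficients is at most $\mathbb E\bar p_w$ in absolute value. Hence $\bar p_w\le B\,\mathbb E\bar p_w$ pointwise, where $B=\sum_{j\le k/16}\binom kj$. Each $w$ is within Hamming distance $k/16$ of exactly $B$ strings, and $\sum_w\mathbb E\bar p_w=1$. The success probability is therefore at most $B^22^{-k}$.

For $k<16$ we have $B=1$, and for $k\ge16$ we have $B\le2^{0.34k}$. In both cases $B^22^{-k}\le1/2$, a contradiction. Thus $\tau>kq/64\ge\sqrt k\,s/192$. $\square$

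## B The Proof of Section 3

### B.1 The Proof of Lemma 3.3

Prepare the superposition over $\xi$. Run the circuit of Lemma 3.1 on $f_\xi$, with measurements deferred, accuracy $\rho/8$, and failure probability $p_0=\min\{1/2,\rho^2/(256L_0^2)\}$. Project its output onto the ball of radius $L_0$, which does not increase the error. For every $\xi$, the mean-square error is at most
$$\rho^2/64+4L_0^2p_0\le\rho^2/32.$$

Doing this at $z$, and at $z'$ if needed, gives a sampling unitary for a random vector $\hat Y$ with $\mathbb E\|\hat Y-Y\|^2\le\rho^2/8$. The unitary uses $\tilde{\mathcal O}(1)$ queries. The mean of $\hat Y$ is within $\rho/2$ of $\mathbb EY$, and its standard deviation is at most $\varsigma+\rho/2$.

Apply Lemma 3.2 to $\hat Y$ with accuracy $\rho/2$. The cost is
$$\tilde{\mathcal O}\big(\psi(1+2\varsigma/\rho)\big)=\tilde{\mathcal O}\big(1+\psi(\varsigma/\rho)\big).$$
For a uniform finite sum, we may instead apply Lemma 3.1 to every component, with failure probability $p/(2N)$ each, and average. $\square$

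### B.2 The Proof of Lemma 3.4

An integer $t<2^K$ has at most $K$ nonzero binary digits. So $g_t$ is a sum of at most $K+1$ estimates, whose exact values telescope to $F(z_t)$. Its error is at most $(K+1)\rho=\alpha$.

For fixed $j$, the intervals $(\pi(t),t]$ with $t-\pi(t)=2^j$ are disjoint. There are $K$ values of $j$, so
$$\sum_{t\ge1}\|z_t-z_{\pi(t)}\|\le K\ell.$$
By (2), call $t\ge1$ has standard deviation at most $\sigma_2\|z_t-z_{\pi(t)}\|$. The first call has standard deviation at most $\sigma$. Lemmas 3.3 and A.1 bound the total cost by
$$\tilde{\mathcal O}\Big(T+\psi\Big(\frac{(K+1)(\sigma+K\sigma_2\ell)}{\alpha}\Big)\Big)=\tilde{\mathcal O}\Big(T+\psi\Big(\frac{\sigma+\sigma_2\ell}{\alpha}\Big)\Big).\qquad\square$$

### B.3 The Proof of Lemma 3.6

Put $\beta=\sqrt d\,\sigma_2+L_2r$, $h=r/\sqrt d$ and $\rho=h\beta/(2\sqrt d)$. Let column $i$ of $H$ be
$$h^{-1}\,\mathtt{Est}\big(F_\xi(z+h\mathbf e_i)-F_\xi(z),\rho\big).$$
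Since $\sigma_2h/\rho\le2$, each call costs $\tilde{\mathcal O}(1)$ queries. Each column has error at most $\beta/(2\sqrt d)+L_2h/2$. The Frobenius error is therefore at most $\beta/2+L_2r/2\le\beta$. $\square$

## C The Proof of Section 4

### C.1 The Proof of Lemma 4.1

Choose $a_0\in F(z_0)+\mathcal N_{\mathcal W}(z_0)$ with $\|a_0\|\le\gamma$. For $t\le0$, put $a_t=a_0$ and $e_t=\eta a_0$. The equation in (5) then holds for every integer $t\le T'$.

For a sequence $w$, write
$$(\Delta_kw)_t=w_t-w_{t-k},\qquad |w|=\Big(\sum_{t=1}^{T'}\|w_t\|^2\Big)^{1/2}.$$
If $w_t=0$ for $t\le0$, delaying $w$ does not increase $|w|$. Set $V_k=|\Delta_kz|/k$ and $V=V_1$. The sequence $\Delta_kz$ is a sum of $k$ delays of $\Delta_1z$, so
$$V_k\le V.\tag{7}$$
The diameter bound and (5) give
$$V_T\le R/\sqrt T,\qquad |e|\le\eta\Lambda V+\eta\alpha\sqrt T.\tag{8}$$

**Step 1: monotonicity controls second differences.** Let $k$ be a power of two, and put $w=\Delta_kz$. This sequence vanishes for $t\le0$. Subtract equation (5) at time $t-k$ from the equation at time $t$:
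$$\sum_{j\ge0}2^{-j-1}(w_t-w_{t-2^j})+\eta(a_t-a_{t-k})=e_t-e_{t-k}.$$
Take the inner product with $w_t$ and sum over $1\le t\le T'$. By monotonicity, $\langle a_t-a_{t-k},w_t\rangle\ge0$. For every lag $l\ge1$,
$$\sum_{t=1}^{T'}\langle w_t-w_{t-l},w_t\rangle=\frac12|\Delta_lw|^2+\frac12\sum_{t=1}^{T'}\big(\|w_t\|^2-\|w_{t-l}\|^2\big)\ge\frac12|\Delta_lw|^2.$$
All lags thus contribute nonnegative terms. Keeping only $l=k$, whose weight is $1/(2k)$, we obtain
$$\frac1{4k}|\Delta_k^2z|^2\le\sum_{t=1}^{T'}\langle e_t-e_{t-k},w_t\rangle\le2|e|\,|w|+k\eta\gamma R.$$
The last term accounts for the at most $k$ indices with $t-k\le0$. Since $|w|\le kV$ by (7), dividing by $k$ gives
$$\Big(\frac{|\Delta_k^2z|}{2k}\Big)^2\le2|e|V+\eta\gamma R.\tag{9}$$

**Step 2: second differences control first differences.** The identity $2\Delta_k=\Delta_{2k}+\Delta_k^2$ implies
$$V_k\le V_{2k}+\frac{|\Delta_k^2z|}{2k}.$$
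Sum this over $k=1,2,4,\dots,T/2$, and apply (8) and (9):
$$V\le\frac R{\sqrt T}+K\sqrt{2|e|V+\eta\gamma R}.$$
Squaring and using (8) again,
$$V^2\le\frac{2R^2}T+4K^2\eta\Lambda V^2+4K^2\eta\alpha\sqrt T\,V+2K^2\eta\gamma R.$$
The second term is at most $V^2/4$, because $\eta\Lambda\le1/(16K^2)$. The third is at most $V^2/4+16K^4\eta^2\alpha^2T$. Hence
$$TV^2\le4R^2+32K^4(\eta\alpha T)^2+4K^2(\eta\gamma T)R.$$
By (4), $\eta\alpha T=8KR$ and $\eta\gamma T=256K^4R$. Therefore
$$TV^2\le(4+2048K^6+1024K^6)R^2\le4096K^6R^2.$$
This is the first inequality in (a). The second follows by Cauchy–Schwarz.

**Step 3: some iterate has a small residual.** Let $T'=T$. For $t\le T$ and $j\ge K$, we have $z_{t-2^j}=z_0=z_{t-T}$. Thus
$$z_t-c_t=\sum_{j<K}2^{-j-1}(\Delta_{2^j}z)_t+\frac1T(\Delta_Tz)_t.$$
By (7), $|z-c|\le(K/2+1)V$. Consequently,
$$|u|\le\frac{(K/2+1+\eta\Lambda)V}{\eta}\le\frac{KV}\eta,$$
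and so
$$\min_tu_t\le\frac{K\sqrt T\,V}{\eta T}\le\frac{64K^4R\,\gamma}{256K^4R}=\frac\gamma4.$$
Finally, (5) gives $\mathrm{res}_{\mathcal W}(z_t)\le\|a_t\|\le u_t+\alpha$, and $\alpha\le\gamma/4$. $\square$

### C.2 The Proof of Lemma 4.3

The projection step gives
$$v_t=(c_t-z_t)/\eta-g_{t-1}\in\mathcal N_{\mathcal W}(z_t).$$
With $a_t=F(z_t)+v_t$, the equation in (5) holds with $e_t=\eta(F(z_t)-g_{t-1})$. If all calls succeed, then $\|e_t\|\le\eta(L_1\|z_t-z_{t-1}\|+\alpha)$.

Lemma 4.1(a), applied to each prefix, shows that the algorithm does not abort. Part (b) bounds the residual of the output. On every run, the points passed to the tracker form a path of length at most $64K^3R$. Lemma 3.4 and (4) now give the query bound. $\square$

### C.3 The Proof of Theorem 4.4

Initially $\mathrm{res}_{\mathcal Z}(z^{(0)})\le\|F(z^{(0)})\|\le L_0=\gamma_0$. Also $\sigma(z)\le\sigma_1+\sigma_2D$ on all of $\mathcal Z$. If all calls succeed, Lemma 4.3 gives $\mathrm{res}_{\mathcal Z}(z^{(s)})\le\gamma_s$ by induction. The output therefore has residual at most $\epsilon/D$, and Proposition 2.5 bounds its gap.

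There are logarithmically many epochs. Each has $\gamma_s>\epsilon/D$, so each costs $\tilde{\mathcal O}(1+L_1D^2/\epsilon+\psi(2S))$ queries. $\square$

### C.4 The Proof of Lemma 4.5

Assume that all calls succeed. We prove by induction on $t$ that step $t$ is well defined and satisfies (5). Take $a_0$ and $e_0$ as in Section C.1, and put $v_0=a_0-F(z_0)$.

**The step exists.** Monotonicity and continuity of $\nabla F$ give $\langle\nabla F(\bar z)w,w\rangle\ge0$ for every $w$ in the span of $\mathcal Z-\mathcal Z$. By Lemma 3.6, $\eta\|H-\nabla F(\bar z)\|\le\eta\Lambda\le1/2$. So, for such $w$,
$$\langle(I+\eta H)w,w\rangle\ge\tfrac12\|w\|^2.\tag{10}$$
Equation (6) is therefore a strongly monotone affine variational inequality on $\mathcal W$, and it has a unique solution. Write $w=z_t-z_{t-1}$. Then
$$v_t=(c_t-z_t)/\eta-g_{t-1}-Hw\in\mathcal N_{\mathcal W}(z_t).$$

**The step has length at most $r$.** By the induction hypothesis and Lemma 4.1(a), every earlier step has length at most
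$$64K^3R/\sqrt T\le R/\sqrt M=r/3.$$
The vector $c_t-c_{t-1}$ is a convex combination of earlier steps and zero, so $\|c_t-c_{t-1}\|\le r/3$. By (4),
$$\eta\alpha\le\eta\gamma\le R/(16M)\le r/48.$$
Together with $\eta\Lambda\le1/16$, this gives $\|e_{t-1}\|\le r/24$, including when $t=1$.

Now use $\langle v_t-v_{t-1},w\rangle\ge0$, inequality (10), and the equation in (5) at time $t-1$:
$$\begin{aligned}\tfrac12\|w\|^2&\le\big\langle c_t-z_{t-1}-\eta g_{t-1}-\eta v_{t-1},\,w\big\rangle\\&=\big\langle c_t-c_{t-1}-e_{t-1}+\eta(F(z_{t-1})-g_{t-1}),\,w\big\rangle.\end{aligned}$$
Hence $\|w\|\le2(r/3+r/24+r/48)<r$.

**The step satisfies (5).** The segment from $z_{t-1}$ to $z_t$ lies within distance $2r$ of $\bar z$. On this segment,
$$\|\nabla F-H\|\le\sqrt d\,\sigma_2+3L_2r=\Lambda.$$
With $a_t=F(z_t)+v_t$, we have $e_t=\eta(F(z_t)-g_{t-1}-Hw)$. Thus $\|e_t\|\le\eta(\Lambda\|w\|+\alpha)$, which completes the induction. By Lemma 4.1, the algorithm does not abort, and its output has residual at most $\gamma/2$.

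**Query count.** Consecutive snapshots are more than $r$ apart. By the abort rule, there are at most $1+64K^3R/r$ of them on every run. Put $\nu=R/r\ge1$. Then
$$T=\tilde{\mathcal O}\big(\nu^2+Q_\gamma/\nu+\sqrt d\,\sigma_2R/\gamma\big).$$
By Lemmas 3.4 and 3.6, the total cost is
$$\tilde{\mathcal O}\big(d\nu+\nu^2+Q_\gamma/\nu+\sqrt d\,(\sigma+\sigma_2R)/\gamma\big).$$
If $Q_\gamma\le d$, then $\nu=1$ and the first three terms are $\mathcal O(d)$. Otherwise $\nu=\min\{\sqrt{Q_\gamma/d},Q_\gamma^{1/3}\}$, and they are $\mathcal O(\sqrt{dQ_\gamma}+Q_\gamma^{2/3})$. $\square$

### C.5 The Proof of Theorem 4.6

Repeat Section C.3 with Lemma 4.5 in place of Lemma 4.3. Every epoch has $Q_{\gamma_s}\le Q$ and $(\sigma+\sigma_2D)/\gamma_s\le2S$. $\square$

### C.6 The Proof of Theorem 4.7

Assume that all calls succeed. We show by induction that $\mathrm{res}_{\mathcal Z}(z^{(s)})\le\gamma_s$. The case $s=0$ is as before.

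Given the claim for $s$, Proposition 2.5 gives $\|z^{(s)}-z^*\|\le\gamma_s/\mu$. Hence $z^*\in\mathcal W_s$ and $\sigma(z^{(s)})\le\sigma_*+\sigma_2\gamma_s/\mu$. Since $\mathcal W_s\subseteq\mathcal Z$, we also have $\mathrm{res}_{\mathcal W_s}(z^{(s)})\le\gamma_s$.

The epoch therefore returns a point with $\mathrm{res}_{\mathcal W_s}(z^{(s+1)})\le\gamma_s/2$. By Proposition 2.5, this point is within $\gamma_s/(2\mu)$ of $z^*$, and so within $3\gamma_s/(2\mu)$ of $z^{(s)}$. It lies in the interior of the ball defining $\mathcal W_s$, where the normal cones of $\mathcal W_s$ and $\mathcal Z$ agree. This proves the claim for $s+1$.

At termination, $\gamma_s\le\mu\sqrt\epsilon$, so $\|\hat z-z^*\|^2\le\epsilon$. Every executed epoch satisfies
$$\frac{L_1R_s}{\gamma_s}\le\frac{4L_1}\mu,\qquad\frac{\sigma+\sigma_2R_s}{\gamma_s}\le5S_\mu,\qquad\frac{L_2R_s^2}{\gamma_s}\le4Q_\mu.$$
There are logarithmically many epochs, so Lemmas 4.3 and 4.5 give the two bounds. $\square$

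### C.7 The Proof of Theorem 4.8

The first call in each epoch costs $\tilde{\mathcal O}(N)$. By Lemmas 3.3 and A.1, call $t\ge1$ costs
$$\tilde{\mathcal O}\Big(1+\sqrt{\min\{N,d\}}\;\frac{\sigma_2\|z_t-z_{\pi(t)}\|}{\rho}\Big).$$
By Section B.2 and the abort rule, these distances sum to at most $64K^4R$. An epoch therefore costs $\tilde{\mathcal O}(N+\Gamma R/\gamma)$. We have $R/\gamma\le D^2/\epsilon$ in Algorithm 3, and $R/\gamma\le4/\mu$ in its restarted version. $\square$

## D The Proof of Section 5

### D.1 The Proof of Theorem 5.1

Use Lemma A.2 with $k_0=\lfloor(d-1)/2\rfloor$, and let $\xi=(i,j)$ be uniform. Fix unused coordinates at zero. Each $f_\xi$ below depends on the input only through the bit $b_{ij}$. A query to its value, or to any of its derivatives, can thus be simulated with two queries to $b$.

To meet Assumption 2.3, multiply each $f_\xi$ by a fixed smooth cutoff at scale $D$ that equals one within distance $D$ of $\mathcal Z$. The functions are quadratic on that neighborhood, so their Hessians are constant there. Put $B=D/3$, and note that $\mathbb E\|X_\xi-\bar X\|^2\le1$.

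**Part (a).** First suppose $\sigma_2D\ge\sigma_1$. Set
$$\lambda=\sigma_2,\qquad s=\frac{\lambda B^2}{4\epsilon}\ge\frac S{72},\qquad a=\frac{600}s.$$
For large $C$ we have $s\ge8$. Let $x=(x_0,x')$ with $x_0\in[0,B]$ and $\|x'\|\le B$, and let $\|y\|\le B$, where $x',y\in\mathbb R^k$. This domain has diameter $D$. Start at the origin, and define
$$f_\xi(x,y)=\lambda\langle y,\,ax'-x_0X_\xi\rangle-\lambda aBx_0.$$

The mean is convex-concave. Under the promise $\|\bar X\|\le a$, the operator $F$ has Lipschitz constant at most $\sqrt2\,\lambda a=\mathcal O(\epsilon/D^2)$. This is at most $L_1$ for large $C$. The noise is
$$E_\xi(z)=\lambda\big(-\langle y,X_\xi-\bar X\rangle,\ 0,\ x_0(X_\xi-\bar X)\big).$$
It vanishes at the origin and satisfies (2) with constant $\lambda$.

We have
$$\max_yf(x,y)=\lambda B\|ax'-x_0\bar X\|-\lambda aBx_0.$$
Its minimum is $-\lambda aB^2$, attained at the feasible point $x_0=B$, $x'=B\bar X/a$. By weak duality and the promise,
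$$\mathrm{Gap}(x,y)\ge\lambda B\big(\|ax'-x_0\bar X\|+a(B-x_0)\big)\ge\lambda B\|ax'-B\bar X\|.$$
From an $\epsilon$-saddle point we thus obtain the estimate $ax'/B$ of $\bar X$, with error at most $\epsilon/(\lambda B^2)=1/(4s)$. Lemma A.2 gives the quantum lower bound.

If instead $\sigma_1>\sigma_2D$, replace the variable $x_0$ by the constant $B$, and take $\lambda=\sigma_1/B$. Define $s$ and $a$ by the same formulas, so again $s\ge S/72$. The noise is now constant in $z$, with variance at most $\sigma_1^2$. The same reduction applies.

In both cases $a\le75$, so we may take $L_0=\mathcal O(\lambda D)$ and $\bar L=\mathcal O(\lambda)$.

For the classical bound, use the same functions with $k=1$ and $q$ sufficiently large. The algorithm then distinguishes a population of signs with mean about $1/s$ from one with mean about $-1/s$. This needs $\Omega(s^2)$ classical queries [10].

**Part (b).** Put $s=\sigma_*/(4\mu\sqrt\epsilon)$. For $x\in\mathbb R^k$ with $\|x\|\le B$, and $y\in[-B,B]$, define
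$$f_\xi(x,y)=\frac\mu2\|x\|^2-\sigma_*\langle X_\xi,x\rangle-\frac\mu2y^2.$$
The operator $F$ is $\mu$-Lipschitz. The noise is constant in $z$, with variance at most $\sigma_*^2$.

Under the promise, $\|\sigma_*\bar X/\mu\|\le2400\sqrt\epsilon\le B$ for large $C$. The saddle point therefore has $x^*=\sigma_*\bar X/\mu$. If $\|\hat z-z^*\|^2\le\epsilon$, then $\mu\hat x/\sigma_*$ estimates $\bar X$ within $1/(4s)$. Lemma A.2 completes the proof. $\square$
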